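# Can Cheap Clipping Tell a Minibatch from Gaussian Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch gradient noise is a sum of low-rank matrices, so its top singular values can far exceed those of Gaussian noise with the same covariance. Spectral clipping removes this excess. Song, Bai, Zhang, Bullins and Gleich asked whether entry-wise clipping can replace it. We study the question for every convex clipping rule and prove a central limit theorem for linear and semidefinite programs. Consider any program with $N$ matrix inequalities of order $b$, and arbitrarily many auxiliary variables and equations. Let its objective be a normalized sum of $B$ independent vectors with a common covariance and stretched-exponential marginals. Once $B\ge b\,\mathrm{polylog}(bN)$, its optimal value matches the Gaussian value up to relative error $o(1)$. The threshold is optimal up to the logarithmic factor. Consequently, projection onto any such set removes the same energy from minibatch noise as from Gaussian noise. If it spares the Gaussian, it also spares the spectral spikes of the minibatch.

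## 1 Introduction

The gradient of a linear layer is a sum of outer products, one per sample. When there are fewer samples than neurons, the noise lies in a few singular directions. Spectral clipping [2] and Muon [3] suppress these directions, at the price of matrix multiplications.

Song et al. [1] asked whether an entry-wise map can do the same job. They give a positive answer for noise with independent heavy-tailed entries. They argue by first-order perturbation that the answer is negative for isotropic low-rank noise, and they leave anisotropic low-rank noise with heavy tails open.

The failure of one map would settle little, because there are many cheap alternatives. One can clip in another basis, clip rows and columns, clip the singular values of small blocks, or impose several such constraints together. Each of these is a projection onto a convex set described by small matrix inequalities. The general question is:

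> *Can any such projection act on the structure of minibatch noise, beyond its covariance?*

We show that it cannot, once the number of samples exceeds the block size by a polylogarithmic factor. The reason is a new central limit theorem. Limit theorems with polylogarithmic sample size were known for a maximum of $N$ linear forms [4, 5]. The value of a linear program with $N$ inequalities can be a maximum of exponentially many. We prove that the size of the program is what matters.

**Contributions.** There are three.

*A central limit theorem for convex programs.* Theorem 3.1 compares optimal values under minibatch and Gaussian objectives, with leading constant one. It allows any covariance and does not require independent entries. It also gives closeness in law (Corollary 3.2). To our knowledge it is new even for linear programs. Proposition 3.3 shows that the sample size is nearly optimal.

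*An almost positive operator.* We construct a linear operator that turns functions of a Gaussian vector into functions of the samples. It is not positive, but it preserves positivity of $b\times b$ matrix functions up to an exponentially small error (Theorem 4.1).

*Limits of spectral control.* Theorem 5.1 compares the energy that clipping removes from the two noises. For isotropic rank-one samples, every small-block rule that spares Gaussian noise is worse than spectral clipping by a factor of order $\sqrt{\min(m,n)/B}$ (Corollary 5.2).

**Organization.** Section 2 defines clipping regions and the noise. Sections 3, 4 and 5 state the three results. Related work and limitations are in Appendices A and B, and proofs are in Appendices C–E.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm of a vector or tensor. For a random matrix, $\|X\|_q=(\mathbb E\|X\|_F^q)^{1/q}$. The symmetric $b\times b$ matrices form $\mathbb S^b$, and $H=H_+-H_-$ is the decomposition into positive and negative parts. The support function of $K$ is $h_K(u)=\max_{X\in K}\langle X,u\rangle$.

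### 2.1 Clipping Regions for Gradient Updates

**Definition 2.1.** A *region of size $(N,b)$* is a nonempty compact set of the form
$$K=\{X:\ \exists z\ \text{ with } (X,z)\in\mathcal L\ \text{ and }\ A_l(X,z)\succeq0 \text{ for } l=1,\dots,N\},$$
where $\mathcal L$ is an affine subspace and each $A_l$ is an affine map into symmetric matrices of order at most $b$. Its *clipping map* $\mathrm{clip}_K$ is the Euclidean projection onto $K$.

Linear programs have $b=1$, and second-order cone programs can be written with $b=2$. Linear images preserve size. Under intersections and Minkowski sums the values of $N$ add. For $m\times n$ matrices with $m\le n$, the usual rules have the following sizes.

| Clipping rule | $N$ | $b$ |
|---|---|---|
| Coordinate-wise, in any fixed basis | $2mn$ | $1$ |
| Global, row-wise or column-wise | $O(mn)$ | $2$ |
| Spectral, on blocks of $s$ rows | $O(mn)$ | $s+1$ |
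| Exact spectral | $n+1$ | $m+1$ |

The last three lines use one fact. A matrix with columns $x_j$ has spectral norm at most $c$ exactly when there are $M_j$ with $\begin{pmatrix}M_j&x_j\\x_j^T&1\end{pmatrix}\succeq0$ and $\sum_jM_j\preceq c^2I$.

### 2.2 Minibatch Noise

**Assumption 2.2.** The samples $Y_1,\dots,Y_B$ are independent and centered, with common covariance $\Sigma$. For some $\alpha\ge1$,
$$\|\langle a,Y_j\rangle\|_q\le q^\alpha\,\|\langle a,Y_j\rangle\|_2\qquad\text{for all } a,\ j \text{ and } q\ge2. \tag{1}$$

We compare
$$S=\frac1{\sqrt B}\sum_{j=1}^BY_j\qquad\text{with}\qquad Z\sim\mathcal N(0,\Sigma),$$
and write $w(K)=\mathbb E\,h_K(Z)$ for the Gaussian width.

Condition (1) permits tails of order $\exp(-t^{1/\alpha})$. It holds for polynomials of bounded degree in Gaussian inputs. If it holds for independent vectors $u$ and $v$, then it holds for $uv^T$ with the exponents added. Anisotropic low-rank noise is therefore included.

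## 3 Small Convex Programs See a Minibatch as Gaussian

### 3.1 From Program Size to Sample Size

**Theorem 3.1 (Central limit theorem for convex programs).** For each $\alpha$ there is $C=C(\alpha)$ with the following property. Let Assumption 2.2 hold, let $K$ be a region of size $(N,b)$, and let $0<\delta\le\frac12$. If
$$B\ \ge\ b\left(\frac{\log(2bN)}{\delta}\right)^{C}, \tag{2}$$
then for every deterministic $G$,
$$\big|\,\mathbb E\,h_K(G+S)-\mathbb E\,h_K(G+Z)\,\big|\ \le\ \delta\,w(K).$$
In particular, $(1-\delta)w(K)\le\mathbb E\,h_K(S)\le(1+\delta)w(K)$.

No strict feasibility, bound on coefficients or condition number is needed.

**Corollary 3.2 (Closeness in law).** Suppose also that $0\in K$ and $w(K)>0$. Then the Lévy distance between the laws of $h_K(G+S)/w(K)$ and $h_K(G+Z)/w(K)$ is at most $\sqrt{2\delta}$.

The laws of $S$ and $Z$ themselves can be far apart. For isotropic rank-one samples and $B<\min(m,n)$ they are mutually singular, since $S$ has rank at most $B$.

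### 3.2 Sharpness

**Proposition 3.3.** Consider the conclusion of Theorem 3.1 with $\delta=\frac12$.

1. It can fail when $B<b/24$, even for $N=1$.
2. It can fail when $B<c\log N$, even for $b=1$.
3. If (1) is assumed only up to a fixed order $q_0$, it can fail for $B$ as large as a power of $N$.

**Remark 3.4.** Corollary 3.2 cannot be strengthened to Kolmogorov distance. Let $Y_j=R_jg_j$, with $g_j$ standard Gaussian in $\mathbb R^d$ and independent bounded i.i.d. scalars $R_j$ of nonconstant modulus. For $B\ll d$, the relative fluctuations of $|S|$ have order $B^{-1/2}$, while those of $|Z|$ have order $d^{-1/2}$.

## 4 Linear Replacement: An Almost Positive Operator

Take $\Sigma=I$ on $\mathbb R^d$, and let $P_tf(x)=\mathbb Ef(x+\sqrt tZ)$. For $0<\rho\le1$ and $f$ square integrable under the Gaussian law, define
$$T_\rho f=\Big[\prod_{j=1}^B\Big(1+\frac{\rho}{\sqrt B}\langle Y_j,\nabla\rangle\Big)P_1f\Big](0). \tag{3}$$
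This is a function of the samples, affine in each. On matrix-valued functions $T_\rho$ acts entry by entry.

**Theorem 4.1 (Almost positivity).** Let Assumption 2.2 hold with $\Sigma=I$.

(i) **Exact identities.** $T_\rho$ is a contraction on $L^2$, and
$$T_\rho1=1,\qquad T_\rho Z=\rho S,\qquad \mathbb E\,T_\rho f=\mathbb Ef(Z),\qquad \mathbb E[S\,T_\rho f]=\rho\,\mathbb E[Zf(Z)].$$

(ii) **Positivity.** There is $C=C(\alpha)$ such that the following holds. Let $0<\delta\le\frac12$ and $\rho=e^{-2\delta}$. Let $k\ge\log(2b/\delta)$ be an integer, and let $B\ge b(k/\delta)^C$. Then every measurable $Q:\mathbb R^d\to\mathbb S^b$ with $0\preceq Q\preceq I$ satisfies
$$\mathbb E\operatorname{tr}(T_\rho Q)_-\le e^{-k}.$$

To deduce Theorem 3.1, we apply $T_\rho$ to a nearly optimal solution of the Gaussian program, including its auxiliary variables. Linearity preserves every equation. Part (i) preserves the objective up to the factor $\rho$. Part (ii) nearly preserves all $N$ inequalities. The adjoint of $T_\rho$ gives the reverse comparison.

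In general no positive operator satisfies (i). It would give $\mathbb Eh_K(S)\ge\rho w(K)$ for every convex $K$, which fails for the spectral ball when $B$ is small.

**Why the error is exponentially small.** Replacing Gaussian increments by samples one at a time normally leaves an error polynomial in $1/B$. That is too large for a union bound over $N$ constraints. Here we use a feedback. A smoothed, nearly positive function has a small gradient *relative to its own value*. The error of a replacement is therefore proportional to the negative part already present, which starts at zero.

## 5 Spectral Control Analysis

Let the samples be $m\times n$ matrices with $m\le n$, and put $\sigma^2=\mathbb E\|S\|_F^2=\mathbb E\|Z\|_F^2$. The energy that clipping removes from a random matrix $X$ is
$$\mathcal E_K(X)=\mathbb E\|X-\mathrm{clip}_K(X)\|_F^2 .$$

**Theorem 5.1 (The removed energy depends only on the covariance).** Let Assumption 2.2 hold, let $K$ have size $(N,b)$, and let $0<\delta\le\frac12$. If $B\ge b(\log(2bNmn)/\delta)^{C(\alpha)}$, then for every $G$,
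$$|\mathcal E_K(G+S)-\mathcal E_K(G+Z)|\le\delta\sigma^2 .$$

**Corollary 5.2 (The spikes survive).** Suppose in addition that each $Y_j$ has rank at most one, and that $\mathcal E_K(Z)\le\kappa\sigma^2$ with $\kappa+\delta\le1$. Then
$$\big(\mathbb E\|\mathrm{clip}_K(S)\|_{\rm op}^2\big)^{1/2}\ \ge\ \big(1-\sqrt{\kappa+\delta}\,\big)\frac{\sigma}{\sqrt B}.$$

**The block size sets the quality of control.** Take $\Sigma=I$, so that the lower bound has order $\sqrt{mn/B}$. Recall that $\mathbb E\|Z\|_{\rm op}\le\sqrt m+\sqrt n$ and $\operatorname{Var}\|Z\|_{\rm op}\le1$. Spectral clipping at level $2\sqrt n$ thus has $\kappa\le1/n$, and its output has norm at most $2\sqrt n$. It is better by a factor of order $\sqrt{m/B}$.

At the smallest admissible $B$, this factor is $\sqrt{m/b}$ up to logarithms. It cannot be larger. Clipping each block of $s$ rows at level $2\sqrt n$ also has $\kappa\le1/n$, and its output has norm at most $2\sqrt{n\lceil m/s\rceil}$.

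# Appendix

## A Related Work

**High-dimensional limit theorems.** Gaussian approximation over all convex sets needs a sample size polynomial in the dimension [6]. The polylogarithmic bounds of [4, 5] count the halfspaces that define a set directly, without auxiliary variables. Universality of the spectrum of a sum of independent matrices is proved in [7], and an invariance principle for positive spectrahedra in [8]. These results give finer error bounds for their own statistics. They do not cover the value of a general program.

**Extended formulations.** Fawzi [9] and Song and Parrilo [10] are closest to our application. They bound the Gaussian width of linear and small-block relaxations of the semidefinite cone. The gap $\sqrt{n/b}$, up to logarithms, already appears in [10]. Theorem 3.1 applies to every region and to general distributions, and it has constant one. That constant is needed for Theorem 5.1. Lower bounds for constraint satisfaction problems appear in [11–14].

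**Methods.** The replacement scheme is Lindeberg's, in the multilinear form of [15]. A signed kernel in place of a coupling is in the spirit of pseudo-calibration [14, 16]. Approximation by low-degree squares goes back to [11]. Lemma D.1 is a Gaussian version, with a weaker degree bound, of [13, Theorem 3.4], and it follows that paper's idea of extracting squares of smoothed functions. Its use of complex time follows [17]. The normalization in Appendix C resembles that of [18]. Lemma D.3 is a form of Nesterov and Nemirovski's self-concordance.

## B Limitations

The exponent $C(\alpha)$ is large and we have not optimized it. The results are asymptotic and give no numerical prediction at current layer widths.

Section 5 concerns projections onto fixed convex sets. It does not cover bases or thresholds computed from the current gradient, or nonconvex procedures such as Newton–Schulz iteration.

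Polynomial tails of the individual samples are excluded, as Proposition 3.3 requires. The Cauchy contamination of [1] falls in that excluded regime. A common random amplitude or random covariance is allowed, however heavy-tailed, in the sense that the theorems apply conditionally on it.

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

We prove the bound with $15\delta$ in place of $\delta$, which suffices.

**Reduction.** Put $M=b(N+1)$. If two points of $\mathcal L$ give the same values of all $A_l$, the feasible set is invariant along their difference. Since $K$ is bounded, they have the same $X$-component. Hence $\dim K\le M^2$.

Translating $K$ shifts both expectations equally and preserves $w(K)$. So assume that $0\in K$ maximizes $\langle X,G\rangle$. Whiten the samples on the range of $\Sigma$ and project them onto the span of $\Sigma^{1/2}K$. Replace $K$ by its image under $X\mapsto(x,c)=(\Sigma^{1/2}X,\langle X,G\rangle)$.

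We now have isotropic samples in $\mathbb R^d$, with $d\le M^2$. The function to be compared is
$$\phi(u)=\max_{(x,c)\in K}\ \langle x,u\rangle+c,\qquad\text{where } 0\in K \text{ and } c\le0\text{ on }K .$$
Every $(x,c)\in K$ satisfies $|x|/\sqrt{2\pi}=\mathbb E\langle x,Z\rangle_+\le w(K)$. The case $w(K)=0$ is thus trivial. Scale so that $w(K)=1$, and then $|x|\le3$.

Add the constraint $c\ge-R$, with $R=3M^2/\delta$. This lowers $\phi(u)$ by at most $(3|u|-R)_+\le9|u|^2/(4R)$. It therefore lowers each expectation by at most $\delta$. From now on $K$ has size $(N+1,b)$ and lies in the ball of radius $2R$, and $0\le\phi(u)\le3|u|$.

**The two operators.** Let $k=\lceil C_1\log(M/\delta)\rceil$, with $C_1=C_1(\alpha)$ large. By (2), Theorem 4.1 applies to $T=T_\rho$ with $\rho=e^{-2\delta}$. Let $(\mathcal T,\xi,\xi')$ be either $(T,Z,S)$ or $(T^*,S,Z)$. In both cases $\mathcal T$ is an $L^2$ contraction that fixes constants and preserves expectations. Moreover,
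$$\mathbb E[\xi'\,\mathcal Tf]=\rho\,\mathbb E[\xi f],\qquad \mathbb E\operatorname{tr}(\mathcal TQ)_-\le e^{-k}\quad\text{for } 0\preceq Q\preceq I .$$
To check the last bound for $T^*$, let $\Pi$ be the projector onto the negative eigenspace of $T^*Q$. Then
$$\mathbb E\operatorname{tr}(T^*Q)_-=-\mathbb E\operatorname{tr}(Q\,T\Pi)\le\mathbb E\operatorname{tr}(T\Pi)_-\le e^{-k}.$$

**Normalizing a solution.** Choose a feasible point $\zeta=(x,c,z)$, as a finitely valued function of $\xi$, such that
$$\mathbb E[\langle x,\xi\rangle+c]\ge\mathbb E\phi(\xi)-\delta .$$
Restrict each $A_l$ to the sum of the ranges of the matrices $A_l(\zeta)$. Let $\zeta_*=(x_*,c_*,z_*)$ maximize $\prod_l\det A_l$ over the convex hull of the values of $\zeta$. The maximum is positive, and first-order optimality gives
$$\sum_l\operatorname{tr}\big(A_l(\zeta_*)^{-1}A_l(\zeta)\big)\le M.$$
After a congruence we may assume that $A_l(\zeta_*)=I$ and $0\preceq A_l(\zeta)\preceq MI$.

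**Transferring it.** Put $\tilde\zeta=(\tilde x,\tilde c,\tilde z)=\mathcal T\zeta$. It lies in the affine hull of the values of $\zeta$, and $A_l(\tilde\zeta)=\mathcal TA_l(\zeta)$.

Let $\varepsilon=e^{-k/3}$, and let $\Omega$ be the event that $A_l(\tilde\zeta)\succeq-\varepsilon I$ for all $l$. Markov's inequality gives $\mathbb P(\Omega^c)\le M^2\varepsilon^2$. On $\Omega$ the point $(\tilde\zeta+\varepsilon\zeta_*)/(1+\varepsilon)$ is feasible. Therefore
$$(1+\varepsilon)\phi(\xi')\ge v\,\mathbf 1_\Omega,\qquad v:=\langle\tilde x+\varepsilon x_*,\xi'\rangle+\tilde c+\varepsilon c_* .$$
We have $\mathbb Ev=\rho\,\mathbb E\langle x,\xi\rangle+\mathbb Ec+\varepsilon c_*$. Hölder's inequality with exponents $2,4,4$ gives
$$\mathbb E|v|\mathbf 1_{\Omega^c}\le4R\,(4^\alpha M+1)\sqrt{M\varepsilon}.$$
Also $\varepsilon|c_*|\le\varepsilon R$ and $\varepsilon\,\mathbb E\phi(\xi')\le3\varepsilon M$. For large $C_1$ these three errors total at most $\delta$. Hence
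$$\mathbb E\phi(\xi')\ \ge\ \mathbb E\phi(\xi)-2\delta-(1-\rho)\,\mathbb E\max_{(x,c)\in K}\langle x,\xi\rangle. \tag{4}$$

For $\xi=Z$, the last expectation is at most $1$. For $\xi=S$, apply (4) to the image of $K$ under $(x,c)\mapsto(x,0)$. This bounds the last expectation by $(1+2\delta)/\rho\le6$. Since $1-\rho\le2\delta$, the two cases give $|\mathbb E\phi(S)-\mathbb E\phi(Z)|\le14\delta$. The added constraint accounts for one more $\delta$. ∎

### C.2 Proof of Corollary 3.2

Homogenizing the constraints shows that $K'=\{(\lambda X,\lambda):X\in K,\ 0\le\lambda\le1\}$ has size $(N+2,b)$. At $\lambda=0$, boundedness of $K$ forces the first component to vanish. Give the extra coordinate zero noise. Then $w(K')=w(K)=:w$, and $h_{K'}(u,-t)=(h_K(u)-t)_+$.

Let $\chi,\chi'$ be $h_K(G+S)$ and $h_K(G+Z)$, in either order. Theorem 3.1 gives $|\mathbb E(\chi-t)_+-\mathbb E(\chi'-t)_+|\le\delta w$ for all $t$. For $s>0$ it follows that
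$$\mathbb P(\chi>t+s)\le\frac{\mathbb E(\chi-t)_+-\mathbb E(\chi-t-s)_+}{s}\le\mathbb P(\chi'>t)+\frac{2\delta w}{s}.$$
Take $s=\sqrt{2\delta}\,w$. ∎

### C.3 Proof of Proposition 3.3

1. The unit spectral ball in $\mathbb R^{n\times n}$ has size $(1,2n)$. Take $Y_j=u_jv_j^T$ with independent standard Gaussian factors. Then $\mathbb E\|S\|_*\le n\sqrt B$. Hölder's inequality and $\mathbb E\operatorname{tr}(ZZ^T)^2\le3n^3$ give $\mathbb E\|Z\|_*\ge n^{3/2}/\sqrt3$. The conclusion forces $B\ge n/12$.

2. The unit $\ell_1$ ball in $\mathbb R^n$ has size $(2n+1,1)$. For samples with independent sign entries, $\|S\|_\infty\le\sqrt B$, whereas $\mathbb E\|Z\|_\infty\asymp\sqrt{\log n}$. Here $\|\cdot\|_\infty$ is the largest absolute entry.

3. Use the same ball, with i.i.d. symmetric entries of variance one and tail of order $t^{-q_0-1}$. Rosenthal's inequality gives (1) up to order $q_0$, for some $\alpha(q_0)$. By Jensen's inequality, $\mathbb E\|S\|_\infty\ge\mathbb E\|Y_1\|_\infty/\sqrt B\ge c\,n^{1/(q_0+1)}/\sqrt B$. ∎

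## D Proofs for Section 4

Let $U_t$ be the Ornstein–Uhlenbeck semigroup, which multiplies Hermite degree $i$ by $e^{-ti}$. We use Parseval's identity in the form
$$\mathbb E f(\sqrt sZ)^2=\sum_{i\ge0}\frac{s^i}{i!}|\nabla^iP_sf(0)|^2. \tag{5}$$
Expanding (3) shows that $T_\rho U_t=T_{\rho e^{-t}}$. We also use three known inequalities.

- **Nelson.** For $q\ge2$, $\|U_tf\|_q\le\|f\|_2$ whenever $e^{-2t}\le1/(q-1)$.
- **Rio [20].** For $q\ge2$, a constant $a$ and a centered $\xi$, $\|a+\xi\|_q^2\le a^2+(q-1)\|\xi\|_q^2$.
- **Lieb–Tropp [19, Corollary 3.3].** For fixed symmetric $H$ and random symmetric $X$, $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$.

Iterating the last one gives, for $M_i\in\mathbb S^b$,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iZ_iM_i-\tfrac12\sum_iM_i^2\Big)\le b. \tag{6}$$

### D.1 Approximation by Positive Polynomials

**Lemma D.1.** Let $Q,\delta,k$ be as in Theorem 4.1(ii). There is a polynomial $F:\mathbb R^d\to\mathbb S^b$ of degree at most $J:=320k^3/\delta^2$ such that $F\succeq0$ everywhere and $\|U_\delta Q-F\|_2\le e^{-2k}$.

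*Proof.* **Complex time.** Let $f$ be a polynomial, $|\theta|\le\pi/4$, and $u=U_{se^{\mathrm i\theta}}f$. Gaussian integration by parts gives
$$\frac{d}{ds}\mathbb E|u|^4=-4\operatorname{Re}\Big(e^{\mathrm i\theta}\,\mathbb E\big[2|u|^2|\nabla u|^2+\bar u^2\,\nabla u\cdot\nabla u\big]\Big)\le0,$$
because $2\cos\theta\ge1$. By density, $U_z$ contracts $L^4$ whenever $|\arg z|\le\pi/4$.

**Approximation in $L^4$.** Let $f$ be real with $|f|\le1$, and let $0<t\le\frac12$ and $\beta\ge1$. Cauchy's formula on the triangle with vertices $0$ and $1\pm\mathrm i$ gives
$$U_tf=\frac1{2\pi\mathrm i}\oint e^{\beta(z^2-t^2)}\frac{U_zf}{z-t}\,dz .$$
On the slanted sides, $\operatorname{Re}z^2=0$ and $|z-t|\ge t/\sqrt2$. They contribute at most $e^{-\beta t^2}/t$ in $L^4$.

The vertical side contributes a real function. By Nelson's inequality, its component of Hermite degree $i$ has $L^4$ norm at most $e^\beta(\sqrt3/e)^i\le e^\beta(2/3)^i$. Dropping the degrees above $5\beta$ costs at most $3e^{-\beta}$. So a polynomial of degree at most $5\beta$ approximates $U_tf$ within $3e^{-\beta t^2}/t$ in $L^4$.

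**Extracting squares.** Set $t=\delta/(2k)$ and $\beta=8k/t^2$. Starting from $Q_0=Q$, define
$$H_i=U_tQ_{i-1},\qquad Q_i=4(H_i-H_i^2).$$
All these matrices lie between $0$ and $I$. Iterating $H_i=H_i^2+Q_i/4$ gives
$$U_\delta Q=\sum_{i=1}^{2k}4^{1-i}\,U_{(2k-i)t}(H_i^2)+4^{-2k}Q_{2k}.$$
Approximate $H_i$ entry by entry by a symmetric polynomial matrix $R_i$ of degree at most $5\beta$, with
$$\|H_i-R_i\|_4\le\varepsilon:=3be^{-8k}/t\le3ke^{-7k}.$$
Then $\|H_i^2-R_i^2\|_2\le3\varepsilon$. Put $F=\sum_i4^{1-i}U_{(2k-i)t}(R_i^2)$. It is positive semidefinite and has degree at most $10\beta=J$. Its distance from $U_\delta Q$ is at most $4\varepsilon+4^{-2k}\sqrt b\le e^{-2k}$. ∎

### D.2 A Relative Gradient Bound

For $\mu>0$ and $H\succeq-\mu I$, define the local norm
$$\|\Delta\|_{H,\mu}=\big\|(H+2\mu I)^{-1/2}\,\Delta\,(H+2\mu I)^{-1/2}\big\|_F .$$
The next lemma is the source of the factor $b$ in the sample size.

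**Lemma D.2.** Let $g=g(Z)\in\mathbb S^b$ be square integrable and let $L\ge1$. Suppose $\mu>0$ satisfies
$$\mu\ge(\mathbb E\|g_-\|_{\rm op}^2)^{1/2}+e^{-L}\|g\|_2 .$$
Then $H=\mathbb Eg\succeq-\mu I$, and $\sum_i\|\mathbb E[Z_ig]\|_{H,\mu}^2\le16Lb$.

*Proof.* We have $\mathbb Eg_-\preceq\mu I$, so $H\succeq-\mu I$. Let a hat denote multiplication on both sides by $(H+2\mu I)^{-1/2}$. Since $\mathbb Eg_+\preceq H+\mu I$ and $H+2\mu I\succeq\mu I$,
$$\mathbb E\,\widehat{g_+}\preceq I,\qquad\|\widehat{g_+}\|_2\le e^L,\qquad\|\widehat{g_-}\|_2\le\sqrt b .$$
Put $M_i=\mathbb E[Z_i\hat g]$, $W=\sum_iZ_iM_i$, $\Gamma=\sum_iM_i^2$ and $v=\operatorname{tr}\Gamma$. We must bound $v$. By Cauchy–Schwarz,
$$v=\mathbb E\operatorname{tr}(\hat gW)\le\mathbb E\operatorname{tr}(\widehat{g_+}W)+\sqrt{bv}.$$
Let $\chi=\lambda_{\max}(W-\Gamma/2)$. By (6), $\mathbb E(\chi-2L)_+^2\le\mathbb Ee^{\chi-2L}\le be^{-2L}$. Since $W\preceq\Gamma/2+\big(2L+(\chi-2L)_+\big)I$,
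$$\mathbb E\operatorname{tr}(\widehat{g_+}W)\le\frac v2+2Lb+\sqrt b\,e^L\cdot\sqrt b\,e^{-L}.$$
With $\sqrt{bv}\le v/4+b$, this gives $v/4\le2Lb+2b\le4Lb$. ∎

### D.3 A Taylor Bound for the Negative Part

For an integer $p\ge4$, let $\psi(x)=x_-^p$ and $\Psi(H)=\operatorname{tr}\psi(H)$. The function $\Psi$ is convex and $C^3$.

**Lemma D.3.** There is an absolute $c_0\in(0,1)$ with the following property. If $0<\delta\le\frac12$, $H\succeq-\mu I$ and $\|\Delta\|_{H,\mu}\le c_0\delta/p^2$, then
$$\Psi(H+\Delta)\le\Psi(H)+D\Psi(H)[\Delta]+\frac{1+\delta}2D^2\Psi(H)[\Delta,\Delta]+\Big(\frac\mu{16}\Big)^p .$$

*Proof.* By homogeneity take $\mu=1$. Let $\gamma=c_0\delta/p^2$ and $\varphi(s)=\Psi(H+s\Delta)$ for $s\in[0,1]$. In this proof $C$ denotes absolute constants.

Work in an eigenbasis of $H+s\Delta$, with eigenvalues $\lambda_i$. Put $x_i=\lambda_i+2$ and $E_{ij}=\Delta_{ij}/\sqrt{x_ix_j}$. Since $H+s\Delta+2I\succeq\frac12(H+2I)$, we have $x_i\ge\frac12$ and $\|E\|_F\le2\gamma$. The Daleckii–Krein formulas give
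$$\varphi''=\sum_{i,j}a_{ij}E_{ij}^2,\qquad|\varphi'''|\le2\sum_{i,j,l}t_{ijl}\,|E_{ij}E_{jl}E_{li}|,$$
where, in terms of divided differences,
$$a_{ij}=x_ix_j\,\psi'[\lambda_i,\lambda_j]\ge0,\qquad t_{ijl}=x_ix_jx_l\,\big|\psi'[\lambda_i,\lambda_j,\lambda_l]\big| .$$

Consider a triple with $\lambda_i\le\lambda_j\le\lambda_l$. If $\lambda_i\ge0$, then $t_{ijl}=0$. Otherwise write $\lambda_i=-u$, with $0<u\le2$. On $[-u,\infty)$, each of $|\psi'|$, $|\psi''|$, $|\psi'''|$ is at most $\Theta=4p^3u^{p-3}$. The absolute value of the second divided difference is therefore at most

- $\Theta$, if $\lambda_l\le1$;
- $2\Theta/\lambda_l$, if $\lambda_j\le1<\lambda_l$;
- $\Theta/(\lambda_j\lambda_l)$, if $\lambda_j>1$.

In every case $t_{ijl}\le Cp^3u^{p-3}$.

Next, $\psi'$ is concave. So $\psi'[-u,\lambda]\ge pu^{p-2}$ for $-u\le\lambda\le0$. For $\lambda>0$ this divided difference equals $pu^{p-1}/(\lambda+u)$. It follows that $a_{ij}$ and $a_{il}$ are both at least $pu^{p-1}/8$.

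Treating $u\ge1/16$ and $u<1/16$ separately, we obtain for all triples
$$t_{ijl}\le Cp^2\big(\sqrt{a_{ij}a_{il}}+\sqrt{a_{ij}a_{jl}}+\sqrt{a_{il}a_{jl}}\big)+Cp^316^{-p}.$$
Apply $\operatorname{tr}(XYW)\le\|X\|_F\|Y\|_F\|W\|_F$ to the matrices with entries $\sqrt{a_{ij}}\,|E_{ij}|$ and $|E_{ij}|$. For small $c_0$ this yields
$$|\varphi'''|\le Cp^2\gamma\,\varphi''+Cp^3\gamma^316^{-p}\le\tfrac\delta2\varphi''+16^{-p}.$$
Grönwall's inequality gives $\varphi''(s)\le(1+\delta)\varphi''(0)+2\cdot16^{-p}$. Integrate twice. ∎

### D.4 Proof of Theorem 4.1

**Part (i).** The terms in the expansion of (3) are orthogonal. By (5),
$$\mathbb E(T_\rho f)^2=\sum_i\binom Bi\Big(\frac{\rho^2}B\Big)^i|\nabla^iP_1f(0)|^2\le\mathbb Ef(Z)^2 .$$
The four identities follow from the terms of order zero and one, because $\nabla P_1f(0)=\mathbb E[Zf(Z)]$.

**Part (ii): the interpolation.** Take $F$ and $J$ from Lemma D.1, and put $\eta=e^{-\delta}/\sqrt B$. On polynomials, $P_t$ is defined for all real $t$. Let $(W_s)$ be a standard Brownian motion in $\mathbb R^d$, independent of the samples. For $0\le j\le B$ and $s\ge0$, define
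$$H_j(s)=\Big[\prod_{l\le j}\big(1+\eta\langle Y_l,\nabla\rangle\big)P_{1-s}F\Big](W_s).$$
Write $\partial_iH_j(s)$ for the derivative in the spatial argument. Then:

- $H_j(s)$ is a martingale in $s$;
- $H_0(s)\succeq0$ for $s\le1$;
- $H_B(0)=T_{e^{-\delta}}F$;
- $H_{j+1}(s)-H_j(s)=\eta\sum_i(Y_{j+1})_i\,\partial_iH_j(s)$.

**Parameters.** Set
$$p=\max\{4,\lceil\log B\rceil\},\qquad\Lambda=(\alpha+1)J\log(2p),\qquad L=16\Lambda/\delta,$$
$$\tau=1/L,\qquad\lambda=pL/2,\qquad q=2pL .$$
The only condition we need is
$$4e\,q^\alpha L\sqrt{b/B}\le c_0\delta/p^2 . \tag{7}$$
Put $y=B/b$. Since $\log B\le k+\log y$, condition (7) asks that $y$ exceed a fixed polynomial in $k/\delta$ and $\log y$. It holds for all $y\ge(k/\delta)^{C}$ if $C=C(\alpha)$ is large.

**A priori moments.** Orthogonality and (5) give
$$\|H_j(s)\|_2^2\le\sum_{i\le J}\frac{(s+j\eta^2)^i}{i!}|\nabla^iP_1F(0)|^2\le(1+s)^J\|F\|_2^2,$$
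and $\|F\|_2\le\sqrt b+1\le e^k$.

Consider the operator that multiplies degree $i$ by $(2p)^{-(\alpha+1/2)i}$. It contracts $L^2$ into $L^{2p}$ on affine functions of one sample, by Rio's inequality and (1). It does so on polynomials of $W_s$, graded by Hermite degree, by Nelson's inequality. Such contractions tensorize, by Minkowski's inequality. Each entry of $H_j(s)$ has total degree at most $J$. Hence
$$\|H_j(s)\|_{2p}\le(2p)^{(\alpha+1/2)J}\|H_j(s)\|_2\le e^{\Lambda+Js/2}. \tag{8}$$

Let $V_j(s)=\mathbb E\Psi(H_j(s))$. By Itô's formula,
$$V_j'(s)=\tfrac12\,\mathbb E\sum_iD^2\Psi(H_j(s))\big[\partial_iH_j(s),\partial_iH_j(s)\big]\ge0. \tag{9}$$

**One replacement.** Fix $j<B$ and $s\ge0$. Condition on $Y_1,\dots,Y_j$ and $W_s$, and write $\mathbb E'$ for the conditional expectation. Put
$$H=H_j(s),\qquad\Delta=H_{j+1}(s)-H,\qquad g=H_j(s+\tau).$$
Conditionally, $g$ is a function of the standard Gaussian vector $Z'=(W_{s+\tau}-W_s)/\sqrt\tau$. It satisfies $\mathbb E'g=H$ and $\mathbb E'[Z_i'g]=\sqrt\tau\,\partial_iH$. Define
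$$\mu=(\mathbb E'\|g_-\|_{\rm op}^2)^{1/2}+e^{-L}(\mathbb E'\|g\|_F^2)^{1/2}.$$

If $\mu=0$, then $H=\Delta=0$ and the conclusion of Lemma D.3 is trivial. Otherwise Lemma D.2 gives $H\succeq-\mu I$ and $\sum_i\|\partial_iH\|_{H,\mu}^2\le16L^2b$. By (1) and Minkowski's inequality,
$$\big(\mathbb E'\|\Delta\|_{H,\mu}^q\big)^{1/q}\le4q^\alpha L\sqrt{b/B}.$$
By (7) and Markov's inequality, Lemma D.3 applies outside an event of probability at most $e^{-q}$.

On the exceptional event we use the crude bound
$$\Psi(H+\Delta)-\Psi(H)-D\Psi(H)[\Delta]\le3p\max\{\|H\|_F,\|H+\Delta\|_F\}^p .$$
By (8) and Cauchy–Schwarz, this event contributes at most $5p\,e^{p(\Lambda-L+Js/2)}$ in expectation.

Jensen's inequality, (8) and $J\tau\le1$ give
$$\mathbb E(\mu/16)^p\le8^{-p}V_j(s+\tau)+e^{p(\Lambda-L+Js/2)}.$$
The sample $Y_{j+1}$ is centered with identity covariance. So $\mathbb E\,D\Psi(H)[\Delta]=0$, and by (9), $\mathbb E\,D^2\Psi(H)[\Delta,\Delta]=2\eta^2V_j'(s)$. Finally, $(1+\delta)\eta^2\le(1-\delta/2)/B$. Altogether,
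$$V_{j+1}(s)\le V_j(s)+\frac{1-\delta/2}{B}V_j'(s)+8^{-p}V_j(s+\tau)+6p\,e^{p(\Lambda-L+Js/2)}. \tag{10}$$

**Solving the recursion.** Let $I_j=\lambda\int_0^\infty e^{-\lambda s}V_j(s)\,ds$. It is finite by (8), since $\lambda\ge pJ$. Integration by parts and a change of variables give
$$\lambda\int_0^\infty e^{-\lambda s}V_j'(s)\,ds\le\lambda I_j,\qquad\lambda\int_0^\infty e^{-\lambda s}V_j(s+\tau)\,ds\le e^{p/2}I_j .$$
As $8^{-p}e^{p/2}\le1/B$, inequality (10) becomes
$$I_{j+1}\le\Big(1+\frac{(1-\delta/2)\lambda+1}{B}\Big)I_j+12p\,e^{p\Lambda-2\lambda}.$$
The function $V_0$ vanishes on $[0,1]$, so (8) gives $I_0\le2e^{2p\Lambda-\lambda}$. Also $12pB\le e^\lambda$. Since $\delta\lambda/2=4p\Lambda$, we conclude that
$$I_B\le e^{1+(1-\delta/2)\lambda}\cdot3e^{2p\Lambda-\lambda}\le9e^{-2p\Lambda}.$$

**Conclusion.** By (9), $V_B(0)\le I_B$. Thus
$$\mathbb E\operatorname{tr}(T_{e^{-\delta}}F)_-\le b\,V_B(0)^{1/p}\le2be^{-2\Lambda}.$$
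Next, $T_\rho Q-T_{e^{-\delta}}F=T_{e^{-\delta}}(U_\delta Q-F)$ has $L^2$ norm at most $e^{-2k}$. The map $H\mapsto\operatorname{tr}H_-$ is $\sqrt b$-Lipschitz in Frobenius norm. Since $b\le e^k/4$ and $\Lambda\ge k$,
$$\mathbb E\operatorname{tr}(T_\rho Q)_-\le2be^{-2\Lambda}+\sqrt b\,e^{-2k}\le e^{-k}.\qquad∎$$

## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

Assume $\sigma>0$. Translate $K$ and $G$ together so that $\mathrm{clip}_K(G)=0$. Then $0\in K$, and $\langle X,G\rangle\le0$ on $K$. Define
$$v(u)=\tfrac12\|G+u\|_F^2-\tfrac12\operatorname{dist}(G+u,K)^2=\max_{X\in K}\ \langle X,G+u\rangle-\tfrac12\|X\|_F^2 .$$
Thus $0\le v(u)\le\frac12\|u\|_F^2$. The maximizer is $\mathrm{clip}_K(G+u)$. Its norm is at most $\|u\|_F$, because projections are nonexpansive.

The set $K'=\{(X,c):X\in K,\ \|X\|_F^2\le c\le R^2\}$ has size $(N+mn+2,\max\{b,2\})$. With zero noise in the last coordinate, its width is at most $R\sigma$. The number $h_{K'}(G+u,-\frac12)$ lies in $[0,v(u)]$, and it equals $v(u)$ when $\|u\|_F\le R$. The two therefore differ by at most $\|u\|_F^4/(2R^2)$.

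By (1), $\|S\|_4$ and $\|Z\|_4$ are at most $4^\alpha\sigma$. Theorem 3.1 with accuracy $\delta'$ now gives
$$|\mathbb Ev(S)-\mathbb Ev(Z)|\le\delta'R\sigma+\frac{4^{4\alpha}\sigma^4}{R^2}.$$
Choose $R=2\cdot16^\alpha\sigma/\sqrt\delta$ and $\delta'=\delta\sigma/(4R)$. The right side is then $\delta\sigma^2/2$. Since $\mathbb E\|G+S\|_F^2=\mathbb E\|G+Z\|_F^2$, the theorem follows. ∎

### E.2 Proof of Corollary 5.2

Let $\Pi$ be the projector onto the column space of $S$, which has dimension at most $B$. Then
$$\|S\|_F\le\|\Pi\,\mathrm{clip}_K(S)\|_F+\|S-\mathrm{clip}_K(S)\|_F\le\sqrt B\,\|\mathrm{clip}_K(S)\|_{\rm op}+\|S-\mathrm{clip}_K(S)\|_F .$$
Take $L^2$ norms, and use the bound $\mathcal E_K(S)\le(\kappa+\delta)\sigma^2$ from Theorem 5.1. ∎
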